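# Designing Flexible Products on a Network with Small Capacity and Demand Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The buyer of a *flexible product* lets the seller decide later which of several alternatives she receives. We ask which flexible products a network should sell, at what fares, and how much they are worth when customers correctly anticipate their assignments. We use a fluid model with risk-neutral customers, in which capacities and market sizes receive a finitely supported, mean-zero shock of size $\epsilon$.

For multinomial logit customers on a nondegenerate network, we determine the optimal revenue over all selling mechanisms up to $o(\epsilon^3)$. It equals the value of a relaxation in which every customer can be rerouted, less $\kappa\epsilon^3$, where $\kappa$ is the value of an explicit convex flow problem. The optimum is attained, to this order, by a finite menu that is posted before the shock and whose products name at most two alternatives. Callable products are needed only in markets whose total sales vary with the shock. Unless $\kappa=0$, a seller who first observes the shock and then sets optimal prices earns $\Theta(\epsilon^2)$ less. For general smooth valuation densities, we show that flexible and callable products improve on small state-contingent price changes, outside an explicit exceptional case.

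## 1 Background and introduction

An airline with several flights in a market can sell a ticket that promises one of them and leaves the choice to the airline. Gallego and Phillips [9] introduced these flexible products, and Gallego, Iyengar, Phillips and Dubey [7] showed how to control them on a network. In the network control models of [7], the products, their fares and their attractiveness are inputs. That paper closes with three open issues:

(a) *Design*: which alternatives should be grouped into a flexible product?

(b) *Pricing*: what should the product cost?

(c) *Consistent expectations*: what happens when customers' beliefs about their assignments agree with what the airline actually does?

These issues are linked. A customer's value for a flexible product depends on the assignment rule, and the assignment rule is what makes the product useful to the airline.

We treat the three issues together in the regime for which [7, Section 2.5] recommends flexible products: demand matches capacity on average, and a small random mismatch remains. As in [7, Section 2.6], the uncertainty has finitely many scenarios. The firm may use any selling mechanism. In particular, it may sell *callable* products [8], which are not delivered in some scenarios. Our benchmark is *hindsight pricing*, in which the firm learns the scenario before it prices the specific products.

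It is natural to regard flexible products as an imperfect substitute for such repricing. We show that, for small shocks, they can earn strictly more. Changing the price of a flight moves customers across all of its margins at once, including the margin between flying and staying home. A flexible product moves customers across one margin only.

In Section 2 we make this comparison for any smooth, positive valuation density with sufficiently light tails. Theorem 1 reproduces the sales of state-contingent prices, in every state, with a menu fixed in advance, and it computes the revenue difference to second order.

Section 3 contains the main result, Theorem 2. For logit customers on a nondegenerate network, the optimal revenue over all mechanisms is

$$V(\epsilon)=V^F(\epsilon)-\kappa\epsilon^3+o(\epsilon^3).$$

Here $V^F$ is a full-flexibility bound, and $\kappa$ is the minimum of a cubic cost over flows between pairs of products. The minimizing flow determines which pairs to offer, their discounts and their assignment probabilities. Every mechanism that is optimal to this order has the same limiting assignment probabilities. When $\kappa>0$, hindsight pricing falls short of $V^F$ by $\Theta(\epsilon^2)$. Section 4 works out two examples, and Section 5 discusses the limits of the analysis.

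Work on network control, such as Zhu and Topaloglu [18], takes the flexible products as given. Fay and Xie [5] show in a two-product model that probabilistic selling can segment customers and hedge demand uncertainty. Elmachtoub and Hamilton [4] study the pricing power of opaque products, and Freund, Hssaine and Zhao [6] study their use for balancing inventory. Sailer, Klein and Steinhardt [15] steer demand with announced assignment probabilities.

Without capacity limits, lotteries can raise revenue [16], but two results for the logit model point the other way. El Housni et al. [3] find no gain from an opaque product that is valued at an order statistic, once prices are optimized. Ma [11] finds no gain from randomization at fixed prices. For a single good with uncertain supply, Chao and Wilson [1] show that priority contracts can reproduce the spot-market allocation. Yao [17] shows in a two-item auction that Bayesian incentive compatibility can yield more revenue than dominant strategies, and our comparison with hindsight pricing is a gap of the same kind. To our knowledge, the cubic law and the optimal design are new.

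## 2 Network model with uncertain capacity and consistent expectations

The specific products are partitioned into markets $N_1,\dots,N_K$. Product $j$ consumes the resource vector $A_j\ge0$, and $A^k$ is the matrix with columns $A_j$, $j\in N_k$. A state $\omega$ is drawn from a finite set $\Omega$ with probabilities $\pi(\omega)>0$. The capacities and the masses of customers are

$$c(\omega)=c+\epsilon c^1(\omega),\qquad \Lambda_k(\omega)=\Lambda_k+\epsilon\Lambda^1_k(\omega),$$

where $c>0$, $\Lambda_k>0$, $\mathbf Ec^1=0$ and $\mathbf E\Lambda_k^1=0$. All asymptotic statements refer to $\epsilon\downarrow0$ with the other data fixed.

A customer in market $k$ is risk-neutral and wants at most one product. Her private valuations $v\in\Re^{N_k}$ have density $f_k$ in every state. She does not observe $\omega$, and she gives it probability $\pi_k(\omega)=\pi(\omega)\Lambda_k(\omega)/\Lambda_k$. This is the long-run fraction of market-$k$ customers who face state $\omega$. Her beliefs about assignments therefore equal the realized frequencies, which is the consistency requirement of [7].

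When we discuss a single market, we drop $k$, number its products $1,\dots,n$, and write $\tilde\pi=\pi+O(\epsilon)$ and $\tilde{\mathbf E}$ for its customers' beliefs.

### 2.1 Mechanisms

A *mechanism* for a market consists of assignment probabilities $a(v,\omega)\in\Re^n_+$, with $X(v,\omega):=1'a(v,\omega)\le1$, and an expected payment $T(v)$. With $q(v)=\tilde{\mathbf E}a(v,\omega)$, we require

$$u(v):=v'q(v)-T(v)\ \ge\ \max\{0,\ v'q(\hat v)-T(\hat v)\}\quad\text{for all }v,\hat v.\tag{1}$$

By the revelation principle, this covers every menu of specific, flexible and callable products, as well as every scheme that discloses information about $\omega$.

By (1), $u$ is convex and nondecreasing, and $q$ is a subgradient of $u$. Raising all payments by $\inf u$ preserves (1), so we always assume $\inf u=0$. Monotonicity then gives $u(v)\to0$ as $\max_jv_j\to-\infty$.

The sales per customer are $z(\omega)=\int a(v,\omega)f(v)\,dv$. A collection of mechanisms, one for each market, is *feasible* if

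$$\sum_k\Lambda_k(\omega)A^kz^k(\omega)\le c(\omega)\quad\text{for every }\omega.\tag{2}$$

Its expected revenue is $\sum_k\Lambda_k\int T_kf_k$. Let $V(\epsilon)$ be the supremum of this revenue. Let $V^H(\epsilon)\le V(\epsilon)$ be the supremum under hindsight pricing, in which customers choose among specific products at prices $p(\omega)$.

### 2.2 Pairwise menus

Call a density *regular* if it is positive and continuously differentiable, and $f(v)+|\nabla f(v)|\le C(1+|v|)^{-n-3}$. Logit densities and nonsingular Gaussian densities are regular.

Let alternative $0$ denote no purchase, with $v_0=p_0=0$. Let $e_1,\dots,e_n$ be the unit vectors and put $e_0=0$. Fix prices $p$, with demand $z(p)$. For $0\le i<j\le n$, let $F_{ij}$ be the set of valuations at which $i$ and $j$ tie for the largest surplus. Put

$$\rho_{ij}=\rho_{ji}=\int_{F_{ij}}f>0,$$

where the integral uses Lebesgue measure after $v_j$ (or, equivalently, $v_i$ if $i\neq0$) is eliminated. The Jacobian $J$ of $z$ at $p$ has entries $J_{ij}=\rho_{ij}$ for $i\ne j$ and $J_{ii}=-\sum_{0\le j\le n,\,j\ne i}\rho_{ij}$. It is strictly diagonally dominant, and hence invertible.

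A *threshold array* is a family $D_{ij}(\omega)=-D_{ji}(\omega)$. Define

$$\operatorname{div}D=\sum_{i<j}\rho_{ij}D_{ij}(e_i-e_j).$$

**Definition 1** *Let $\tilde p$ be a price vector and $D$ a threshold array with $\tilde{\mathbf E}D=0$. The* pairwise menu *$(\tilde p,D)$ has a product $(i,j,E)$ for each pair $i\ne j$ and each $E\subseteq\Omega$. This product delivers $i$ if $\omega\in E$ and $j$ otherwise, and its fare is*

$$\tilde\pi(E)\tilde p_i+(1-\tilde\pi(E))\tilde p_j-\epsilon\tilde{\mathbf E}[D_{ij}1_E].\tag{3}$$

When $E=\Omega$, this is alternative $i$ at price $\tilde p_i$. For a nontrivial $E$, the product is flexible if $i,j\ge1$ and callable otherwise. With surpluses $S_i=v_i-\tilde p_i$, a customer obtains

$$u(v)=\max_{i\ne j}\tilde{\mathbf E}\max\{S_i+\epsilon D_{ij},\,S_j\}.\tag{4}$$

Fix a constant $M\ge\max|D_{ij}|$. Call a customer *ordinary* if at most two of $S_0,\dots,S_n$ are within $M\epsilon$ of the largest. For an ordinary customer, the maximum in (4) is attained by her two best alternatives $i$ and $j$. Apart from ties, she receives $i$ exactly when $S_i+\epsilon D_{ij}(\omega)>S_j$, and she receives $j$ otherwise. We call this the *threshold rule*.

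**Lemma 1** *Let $f$ be regular and $\tilde p=p+O(\epsilon)$.*

*(a) Customers who are not ordinary have probability $O(\epsilon^2)$. If the ordinary customers are assigned by the threshold rule in state $\omega$, then the sales in that state are*

$$z(\tilde p)+\epsilon\operatorname{div}D(\omega)+O(\epsilon^2).\tag{5}$$

*The error is uniform for bounded $D$ and $(\tilde p-p)/\epsilon$.*

*(b) The sales of a pairwise menu are continuous in $(\tilde p,D)$.*

**Proof**

(a) A customer who is not ordinary lies in the intersection of two slabs of width $O(\epsilon)$ with independent normals. The decay of $f$ gives the first claim.

An ordinary customer moves from her favorite $j$ to $i$ exactly when $0<S_j-S_i<\epsilon D_{ij}$. Up to intersections of two slabs, these customers form a strip of width $\epsilon D_{ij}^+$ over the corresponding tie set. By the bound on $\nabla f$, the strip has probability $\epsilon\rho_{ij}D_{ij}^++O(\epsilon^2)$. Summing over ordered pairs gives (5).

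(b) The utility of each product is affine in $v$. Its slope does not depend on $(\tilde p,D)$, and its intercept is continuous. Two products with different slopes tie on a null set.

Two products with the same slope but different outcomes use the same pair $i,j$. Both can be optimal only if $S_i+\epsilon D_{ij}(\omega)=S_j$ for some $\omega$, which is again a null set. Hence the outcome of almost every customer is locally constant in $(\tilde p,D)$, and dominated convergence applies. ∎

### 2.3 Pairwise menus versus hindsight pricing

Define the marginal costs $\gamma$ that rationalize $p$ by $z(p)+J(p-\gamma)=0$. Then $p$ is a stationary point of the profit $\Pi(\tilde p)=(\tilde p-\gamma)'z(\tilde p)$. For distinct $i,j\ge1$, put

$$w_{ij}=\partial_i\partial_j\Pi(p),\qquad w_{0j}=w_{j0}=-\sum_{l=1}^n\partial_l\partial_j\Pi(p).$$

With $\delta_0=0$, we then have $\delta'\nabla^2\Pi(p)\delta=-\sum_{0\le i<j\le n}w_{ij}(\delta_i-\delta_j)^2$. Rochet and Thanassoulis [14] used cross-partial derivatives of profit in a related way, to test whether delayed offers are profitable.

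**Theorem 1** *Consider a market with $n\ge2$ products and a regular density. Let $p(\omega)=p+\epsilon\delta(\omega)+O(\epsilon^2)$ with $\mathbf E\delta=0$, and put $D^0_{ij}=\delta_j-\delta_i$. Let $D$ be any threshold array with $\mathbf ED=0$ and $\operatorname{div}D=\operatorname{div}D^0$ in every state.*

*For small $\epsilon$, some pairwise menu has sales exactly $z(p(\omega))$ in every state, and its expected revenue per customer exceeds that of the prices $p(\omega)$ by*

$$\frac{\epsilon^2}2\sum_{0\le i<j\le n}w_{ij}\,\mathbf E\big[(D^0_{ij})^2-D_{ij}^2\big]+o(\epsilon^2).\tag{6}$$

*Suppose the ratios $w_{ij}/\rho_{ij}$ are not all equal. Then there is a proper subspace of $\Re^n$, depending only on $f$ and $p$, such that the coefficient of $\epsilon^2$ can be made positive whenever some $\delta(\omega)$ lies outside that subspace.*

**Proof**

For $\eta:\Omega\to\Re^n$ with $|\eta|\le\epsilon$, let $\tilde p=p+J^{-1}\tilde{\mathbf E}\eta$. Obtain the array $\tilde D$ from $D-\tilde{\mathbf E}D$ by adding $(\eta_i-\tilde{\mathbf E}\eta_i)/(\epsilon\rho_{i0})$ to each entry $(i,0)$, keeping antisymmetry.

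Let $G(\eta)$ be the sales of the menu $(\tilde p,\tilde D)$ minus the target $z(p(\cdot))$. Since $\operatorname{div}D^0=J\delta$, Lemma 1 shows that $G$ is continuous and $G(\eta)=\eta+O(\epsilon^2)$. By Brouwer's theorem, $\eta\mapsto\eta-G(\eta)$ has a fixed point. There $G(\eta)=0$ and $\eta=O(\epsilon^2)$, so $\tilde p=p+O(\epsilon^2)$ and $\tilde D=D+O(\epsilon)$.

Because the sales agree, we may compare profits at costs $\gamma$. Integration by parts shows that a mechanism with utility $u$ earns the profit

$$\int\big((v-\gamma)'\nabla u-u\big)f=\int u\,\nu,\qquad \nu=-(v-\gamma)'\nabla f-(n+1)f.$$

Apply this to $u_{\tilde p}=\max_iS_i$ and differentiate twice in $\tilde p$. This gives $w_{ij}=-\int_{F_{ij}}\nu$ for all pairs, including those that contain $0$.

Consider an ordinary customer with best alternatives $i,j$ and $S_i-S_j=\epsilon s$. For her, the utility (4) exceeds $u_{\tilde p}$ by $\epsilon[\tilde{\mathbf E}(s+\tilde D_{ij})^+-s^+]$. The bracket has bounded support and integral $\tilde{\mathbf E}\tilde D_{ij}^2/2$. The other customers contribute $O(\epsilon^3)$ to $\int(u-u_{\tilde p})\nu$. Since $\Pi(\tilde p)=\Pi(p)+O(\epsilon^4)$, the menu earns

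$$\Pi(p)-\frac{\epsilon^2}2\sum_{i<j}w_{ij}\mathbf ED_{ij}^2+o(\epsilon^2).$$

Taylor's theorem gives the same expression for $\tilde{\mathbf E}\Pi(p(\omega))$, with $D^0$ in place of $D$. This proves (6).

If the ratios are not all equal, they are not all equal on some triangle with oriented edges $ij,jl,li$. The sum $\Gamma=\sum_e(w_e/\rho_e)D_e^0$ over these three edges is then a nonzero linear form in $\delta$. Put $D_e=D_e^0-\tau\Gamma/\rho_e$ on these edges and $D=D^0$ elsewhere. The divergence is unchanged, and the coefficient in (6) is $\tau\mathbf E\Gamma^2+O(\tau^2)$. This is positive for small $\tau>0$ unless $\Gamma$ vanishes in every state. ∎

The menu uses the same resources as the prices in every state, so Theorem 1 applies on any network. The weight $w_{ij}$ is the second-order cost of moving the margin between $i$ and $j$. In the logit model, $w_{ij}=0$ for all distinct $i,j\ge1$, so the cost of flexibility first appears at third order.

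## 3 Network logit model with flexible products

From now on, $v_j=\mu_j+G_j-G_0$ in each market, where the $G_j$ are independent standard Gumbel variables.

### 3.1 Deterministic problem and the full-flexibility bound

The prices that sell the vector $z$ earn $R(z)=\sum_jz_j(\mu_j-\ln z_j+\ln(1-1'z))$. This function is strictly concave; see [2], or (8) below. The deterministic problem

$$V^D=\max\Big\{\sum_k\Lambda_kR_k(z^k):\ \sum_k\Lambda_kA^kz^k\le c\Big\}\tag{7}$$

has a unique solution $z^*$, which is strictly positive. Let $\theta$ be a vector of optimal bid prices, and let $B$ be the set of binding resources.

**Assumption 1 (nondegeneracy)** *The rows of $A=(A^1,\dots,A^K)$ indexed by $B$ are linearly independent, and $\theta_B>0$.*

In each market, define the net valuations, their maximum and the gaps by

$$x_j=v_j-\theta'A_j,\qquad t=\max_jx_j,\qquad d_j=t-x_j.$$

We regard $f$, $u$, $q$ and $a$ as functions of $x$. Let $\alpha=\sum_je^{\mu_j-\theta'A_j}$ and $\sigma_j=e^{\mu_j-\theta'A_j}/\alpha$. A common markup $m$ over bid prices sells $Q\sigma$, where

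$$m=m(Q)=\ln\frac{\alpha(1-Q)}{Q}.$$

Put $r(Q)=Qm(Q)$ and $\phi(t)=t-1-\alpha e^{-t}$. The function $\phi$ is the virtual value of $t$ in the sense of Myerson [12]. Direct calculation gives

$$r(Q)=\int_{t>m(Q)}\phi(t)f,\qquad r'(Q)=\phi(m(Q)),\qquad r''(Q)=-\frac1{Q(1-Q)^2},$$

and, for $Q=1'z$,

$$R(z)=\sum_j\theta'A_jz_j+r(Q)-\sum_jz_j\ln\frac{z_j}{Q\sigma_j}.\tag{8}$$

The optimality conditions for (7) say that $z^*=Q^*\sigma$, with a markup $m^*$ that satisfies $\phi(m^*)=0$. Hence $m^*=1/(1-Q^*)=\phi'(m^*)$. At these prices, $\rho_{ij}=z_i^*z_j^*$ for distinct $i,j\ge1$.

The last term of (8) is the cost of using prices to change the product mix. Deleting it gives the *full-flexibility problem* for state $\omega$:

$$\max\Big\{\sum_k\Lambda_k(\omega)\big[\theta'A^kz^k+r_k(1'z^k)\big]:\ \sum_k\Lambda_k(\omega)A^kz^k\le c(\omega),\ z\ge0\Big\}.\tag{9}$$

Let $V^F(\epsilon)$ be its expected value. Since $r_k$ is strictly concave, the optimal totals $Q_k(\omega)=1'z^k$ are unique. Write $m_k(\omega)$ for the corresponding markups.

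**Lemma 2** *Under Assumption 1 and for small $\epsilon$, problem (9) has an optimal solution $z(\omega)=z^*+O(\epsilon)$ that is a smooth function of $(c(\omega),\Lambda(\omega))$ and exhausts the resources in $B$. It has multipliers $\theta(\omega)=\theta+O(\epsilon)$ that vanish outside $B$ and satisfy*

$$(\theta(\omega)-\theta)'A_j=\phi_k(m_k(\omega)),\qquad j\in N_k.\tag{10}$$

**Proof**

Use the variables $Y^k=\Lambda_k(\omega)z^k$, and let $Y^*$ be the optimal solution of (7) in these variables. Put

$$\mathcal K=\{Y:\ (AY)_B=0,\ 1'Y^k=0\text{ for all }k\}.$$

The objective and the constraints in $B$ are invariant under translation by $\mathcal K$. On $Y^*+\mathcal K^\perp$, the constraints in $B$ have full rank, and the Hessian of the objective is negative definite on their null space. The implicit function theorem gives a smooth solution of the Lagrange equations on this affine space.

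By invariance, the gradient of the Lagrangian also vanishes along $\mathcal K$, which gives (10). For small $\epsilon$, the remaining constraints are slack, $z(\omega)>0$ and $\theta_B(\omega)>0$. The solution is therefore optimal, by concavity. ∎

Common markups alone leave a residual imbalance on the binding resources:

$$\Delta(\omega)=\lim_{\epsilon\downarrow0}\frac1\epsilon\Big(c(\omega)-\sum_k\Lambda_k(\omega)Q_k(\omega)A^k\sigma^k\Big)_B.\tag{11}$$

In the rest of the paper, threshold arrays have $D_{i0}=0$ unless stated otherwise. For one market, define

$$\mathcal C(D)=\frac1{12}\sum_{1\le i<j\le n}\rho_{ij}\sum_{\omega,\hat\omega}\pi(\omega)\pi(\hat\omega)\,|D_{ij}(\omega)-D_{ij}(\hat\omega)|^3.$$

The *design problem* is

$$\begin{array}{rll}\kappa=\min&\sum_k\Lambda_k\,\mathcal C_k(D^k)&\\ \text{subject to}&\sum_k\Lambda_k\big(A^k\operatorname{div}D^k(\omega)\big)_B=\Delta(\omega),&\omega\in\Omega,\\ &\mathbf ED^k=0,&k=1,\dots,K.\end{array}\tag{12}$$

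To see that (12) is feasible, let $\xi^k(\omega)=\lim(z^k(\omega)-Q_k(\omega)\sigma^k)/\epsilon$. By Lemma 2, this vector is linear in the shock, so it has mean zero. Its coordinates sum to zero, so it is the divergence of a mean-zero array. Finally, $\sum_k\Lambda_k(A^k\xi^k)_B=\Delta$.

The objective is strictly convex and coercive on mean-zero arrays. Thus (12) has a unique solution $D^*$, and $\kappa=0$ if and only if $\Delta\equiv0$.

### 3.2 An exact expression for the revenue loss

Let $\psi(d)=d-1+e^{-d}$. This function is increasing on $[0,\infty)$, and $\psi(d)=d^2/2+O(d^3)$. The next proof integrates by parts along curves in type space. The method goes back to Rochet and Choné [13], and the use of curves adapted to the distribution is due to Haghpanah and Hartline [10].

**Lemma 3** *Every mechanism for a logit market satisfies*

$$\int(x'q-u)f=\int\sum_jq_j\big(\phi(t)-\psi(d_j)\big)f.$$

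**Proof**

With $y_j=\alpha\sigma_je^{-x_j}$, the logit density is

$$f(x)=\frac{n!\prod_jy_j}{(1+\sum_jy_j)^{n+1}}.\tag{13}$$

On the set where $i$ is the favorite product, put $\lambda=\alpha e^{-t}$ and $\zeta_j=(y_j-\sigma_j\lambda)/(1+\lambda)\ge0$ for $j\ne i$. Then $1+\sum_jy_j=(1+\lambda)(1+\sum_{j\ne i}\zeta_j)$, and the measure $f\,dx$ becomes

$$\sigma_i\cdot\frac{d\lambda}{(1+\lambda)^2}\cdot\frac{n!\,d\zeta}{(1+\sum_{j\ne i}\zeta_j)^{n+1}}.$$

So $t$ is independent of $(i,\zeta)$, and its inverse hazard rate is $1+\lambda$.

For fixed $(i,\zeta)$, the point $x$ moves along the curve $e^{-x_j}=e^{-t}+\zeta_j(1+\lambda)/(\alpha\sigma_j)$, with $\zeta_i=0$. Differentiation gives

$$(1+\lambda)\frac{dx_j}{dt}=\lambda+e^{-d_j}.$$

Along each curve, $u$ is absolutely continuous and nondecreasing, and it tends to zero as $t\to-\infty$. For almost every curve, $\nabla u=q$ at almost every point. Tonelli's theorem therefore gives

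$$\int uf=\int\sum_jq_j(\lambda+e^{-d_j})f.$$

The result follows because $x_j-\lambda-e^{-d_j}=\phi(t)-\psi(d_j)$. ∎

We will also use two consequences of (13). First, $\nabla\ln f$ is bounded. Second, along a line parallel to $1$, the product $|\phi(t)|f(x)$ has a positive limit as $t\to-\infty$, uniformly over lines with bounded gaps $d$.

Let $I(x,\omega)=1\{t>m(\omega)\}$. Define the *loss* of a mechanism as $L=L_1+L_2$, where

$$L_1=\int\sum_jq_j\psi(d_j)f,\qquad L_2=\tilde{\mathbf E}\int|\phi(t)-\phi(m(\omega))|\,|I-X|\,f.\tag{14}$$

The first term charges for assigning a product other than the favorite. The second charges for serving the wrong set of customers.

**Proposition 1** *Under Assumption 1 and for small $\epsilon$, consider feasible mechanisms with sales $\hat z^k(\omega)$, losses $L^k$ and expected revenue $\mathcal R$. Then*

$$V^F(\epsilon)-\mathcal R=\sum_k\Lambda_kL^k+\mathbf E\Big[\theta(\omega)'\Big(c(\omega)-\sum_k\Lambda_k(\omega)A^k\hat z^k(\omega)\Big)\Big].\tag{15}$$

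*In particular, $V(\epsilon)\le V^F(\epsilon)$.*

**Proof**

We have $T=\theta'A^kq+x'q-u$. By Lemma 3, market $k$ contributes to the left side $\Lambda_k$ times

$$L_1+\tilde{\mathbf E}\Big[\theta'A^k(z^k-\hat z^k)+\int\phi(t)(I-X)f\Big].$$

Split $\phi(t)$ into $\phi(t)-\phi(m(\omega))$ and $\phi(m(\omega))$. The first part has the sign of $I-X$ and yields $L_2$. By (10), the second part yields $(\theta(\omega)-\theta)'A^k(z^k-\hat z^k)$. Sum over the markets, using $\Lambda_k\pi_k(\omega)=\Lambda_k(\omega)\pi(\omega)$ and the fact that $z(\omega)$ exhausts $B$. ∎

The design cost enters through the following identity. For a random variable $D$ on $\Omega$ and an independent copy $\hat D$,

$$\int\mathbf E(s+D)^+\,\mathbf E(s+D)^-\,ds=\tfrac16\mathbf E\big[((D-\hat D)^+)^3\big]=\tfrac1{12}\mathbf E|D-\hat D|^3.\tag{16}$$

Here $(\cdot)^-$ is the nonnegative negative part.

### 3.3 Construction of the menu

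By (15), unused capacity in $B$ has a first-order cost. We therefore match the target sales exactly in every state.

**Proposition 2** *Consider one logit market, and let $\mathbf ED=0$. Suppose*

$$\hat z(\omega)=Q(\omega)\sigma+\epsilon\operatorname{div}D(\omega)+O(\epsilon^2),\qquad 1'\hat z(\omega)=Q(\omega).$$

*For small $\epsilon$, there is a finite menu with sales exactly $\hat z(\omega)$ and loss $\epsilon^3\mathcal C(D)+o(\epsilon^3)$. Each of its products names at most two specific products. If $Q(\omega)$ is constant, none of them is callable.*

**Proof**

If $n=1$, serve the customers with $t>m(\omega)$, which gives $L=0$. Now let $n\ge2$.

*Step 1: a family of menus.* Take $\eta:\Omega\to\Re^n$ with $1'\eta=0$ and $|\eta|\le\epsilon$. Put $\tilde\sigma=\sigma+\tilde{\mathbf E}\eta/Q^*$ and $b_j=\ln(\sigma_j/\tilde\sigma_j)$. Obtain the array $\tilde D$ from $D-\tilde{\mathbf E}D$ by adding $(\eta_j-\tilde{\mathbf E}\eta_j)/(\epsilon\rho_{j1})$ to each entry $(j,1)$, $j\ge2$. Define

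$$U(x)=\max_{1\le i\ne j\le n}\tilde{\mathbf E}\max\{x_i-b_i+\epsilon\tilde D_{ij},\ x_j-b_j\}.$$

This function is convex and piecewise linear, and $U(x+\tau1)=U(x)+\tau$. So there is a unique $\hat m(\omega)$ with $\int_{U>\hat m(\omega)}f=Q(\omega)$, and it is continuous in $\eta$.

Serve a customer in state $\omega$ exactly when $U(x)>\hat m(\omega)$. Let $(i,j,E)$ index a linear piece of $U$ that is active at $x$, as in Definition 1.

- If she is served in every state, give her $i$ on $E$ and $j$ off $E$.
- Otherwise, whenever she is served, give her $i$ with probability $\tilde\pi(E)$ and $j$ with the remaining probability.

In both cases, $q$ is a subgradient of the convex function $u=\tilde{\mathbf E}(U-\hat m)^+$. Hence $T=v'q-u$ satisfies (1). Since $u$ has finitely many linear pieces, the mechanism is a finite menu. If $Q(\omega)$ is constant, so is $\hat m(\omega)$, and every buyer is always served.

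*Step 2: exact sales.* The vector $x-b$ is logit with shares $\tilde\sigma$, and its maximum has the same law as $t$. The function $U$ differs from this maximum by $O(\epsilon)$, and only where two products are within $O(\epsilon)$ of the top. The slab estimate in Lemma 1 therefore gives $\hat m(\omega)=m(\omega)+O(\epsilon^2)$.

Apply Lemma 1(a) in state $\omega$, with prices $\theta'A_j+b_j+m(\omega)$, with $\tilde D_{j0}=(m(\omega)-\hat m(\omega))/\epsilon=O(\epsilon)$, and with $M$ large enough. The sales are

$$Q(\omega)\tilde\sigma+\epsilon\operatorname{div}D(\omega)+\eta(\omega)-\tilde{\mathbf E}\eta+O(\epsilon^2)=\hat z(\omega)+\eta(\omega)+O(\epsilon^2).$$

They sum to $Q(\omega)$ exactly, and they are continuous in $\eta$ by the argument for Lemma 1(b). As in Theorem 1, Brouwer's theorem gives an $\eta=O(\epsilon^2)$ at which they equal $\hat z$. For this $\eta$, we have $b=O(\epsilon^2)$ and $\tilde D=D+O(\epsilon)$.

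*Step 3: the loss.* A product $j$ is assigned only when $d_j=O(\epsilon)$. So customers who are not ordinary contribute $O(\epsilon^4)$ to $L_1$. In the strip around $F_{ij}$, write $x_i-x_j=\epsilon s$. The customers who miss their favorite have $s$ between $0$ and $-D_{ij}(\omega)+O(\epsilon)$. Since $\psi(\epsilon|s|)\sim\epsilon^2s^2/2$,

$$L_1=\epsilon^3\sum_{i<j}\rho_{ij}\,\mathbf E|D_{ij}|^3/6+o(\epsilon^3).$$

On a line parallel to $1$, the functions $I$ and $X$ differ on an interval with one endpoint at $t=m(\omega)$. The interval has length $|U-t|+O(\epsilon^2)$. Lines with no near tie at the top, or with a triple near tie, contribute $O(\epsilon^4)$ to $L_2$. On the other lines, the length is $\epsilon g_{ij}(s)+O(\epsilon^2)$, where

$$g_{ij}(s)=\mathbf E(s+D_{ij})^+-s^+.$$

Let $F^\circ_{ij}=\{x:\ x_i=x_j=m^*,\ x_l<m^*\text{ for }l\ne i,j\}$. If $n=2$, this is a single point, and integration over it means evaluation. At a common markup $m$, the integral of $f$ over the tie set of $i$ and $j$ is $\sigma_i\sigma_jQ^2$, and $dQ/dm=-Q(1-Q)$. Differentiating at $m^*$ gives

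$$\phi'(m^*)\int_{F^\circ_{ij}}f=m^*\cdot2\rho_{ij}(1-Q^*)=2\rho_{ij}.\tag{17}$$

Integrating first along the lines and then across them, we obtain

$$L_2=\epsilon^3\sum_{i<j}\rho_{ij}\int g_{ij}^2\,ds+o(\epsilon^3).$$

Since $\mathbf ED_{ij}=0$, the integrand in (16) is $g_{ij}^2+|s|g_{ij}$, and $\int|s|g_{ij}\,ds=\mathbf E|D_{ij}|^3/6$. Adding $L_1$ and $L_2$ completes the proof. ∎

### 3.4 Lower bound on the loss

An arbitrary mechanism can use lotteries over many products, and it can treat different customers near the same tie set differently. The next result shows that neither freedom helps at order $\epsilon^3$.

**Proposition 3** *Consider one logit market and a sequence of mechanisms with $\epsilon\downarrow0$, sales $\hat z$ and loss $L=O(\epsilon^3)$. There are a subsequence and an array $D$ with $\mathbf ED=0$ such that*

$$\hat z(\omega)=Q(\omega)\sigma+\epsilon\operatorname{div}D(\omega)+o(\epsilon),\qquad\liminf L/\epsilon^3\ge\mathcal C(D).$$

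**Proof**

For products $i<j$, we may take

$$F_{ij}=\{y:\ y_i=y_j>m^*,\ y_j>y_l\text{ for }l\ne i,j\}.$$

Near this set, write $x=y+\epsilon se_i$, so that $dx=\epsilon\,dy\,ds$.

*Step 1: rough bounds.* Recall that $\phi'\ge1$ and that each $\tilde\pi(\omega)$ is bounded away from zero. Splitting at $|t-m(\omega)|=\epsilon^{3/2}$ and using $L_2=O(\epsilon^3)$ gives the first bound below. The inequality $\psi(d)\ge d^2/3$ on $[0,1]$ gives the second. For each state and each $M\le1/\epsilon$,

$$\int|X-I|f=O(\epsilon^{3/2}),\qquad\int_{d_j>M\epsilon}a_jf\le\frac{C\epsilon}{M^2}.\tag{18}$$

On a compact subset $\mathcal G$ of $F_{ij}\times\Re$, the quantities $f$, $t-m(\omega)$ and $d_l$, $l\ne i,j$, are bounded below by positive constants for small $\epsilon$. Hence

$$\int_{\mathcal G}(1-a_i-a_j)(y+\epsilon se_i,\omega)\,dy\,ds=O(\epsilon^2).\tag{19}$$

Define the convex function

$$W_\epsilon(y,s)=\frac{u(y+\epsilon se_i)-y_j+\tilde{\mathbf E}m(\omega)}\epsilon.$$

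Its derivative in $s$ is $q_i$. Its derivatives in $y$ are $(q_i+q_j-1)/\epsilon$ and $q_l/\epsilon$, $l\ne i,j$. By (19), $\nabla_yW_\epsilon\to0$ in $L^1_{\rm loc}(F_{ij}\times\Re)$.

*Step 2: the cost at the purchase margin.* Fix $M$ and a compact set $G\subset F^\circ_{ij}$. Take $y^\circ\in G$, $|s|\le M$ and $\tau\in[1,2]$. Consider the half-line that comes from $-\infty$ in direction $1$ and ends at $y^\circ+\tau1+\epsilon se_i$. Along it, $u$ has derivative $\tilde{\mathbf E}X$ and initial limit zero. At its endpoint, $t=m^*+\tau+\epsilon s^+$. Therefore

$$\epsilon\big(W_\epsilon(y^\circ+\tau1,s)-s^+\big)=\tilde{\mathbf E}\int(X-I)\,dt.\tag{20}$$

Uniformly on these half-lines,

$$|\phi(t)-\phi(m(\omega))|f\ \ge\ (1-o(1))\,\phi'(m^*)f(y^\circ)\min\{|t-m(\omega)|,M\epsilon\}.\tag{21}$$

For $|t-m(\omega)|\le\sqrt\epsilon$, this follows from continuity of $\phi'$ and $f$. Elsewhere, the left side is at least a constant times $\sqrt\epsilon$, by the observation after Lemma 3.

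Let $H_M(h)=\int_0^{|h|}\min\{\varrho,M\}\,d\varrho$. This function is even, convex and Lipschitz. On each side of $m(\omega)$, the function $X-I$ has constant sign and absolute value at most one. On at least one side, its absolute integral is at least $|\int(X-I)\,dt|$. A given mass costs least when it is placed next to $m(\omega)$, so

$$\int|X-I|\min\{|t-m(\omega)|,M\epsilon\}\,dt\ \ge\ \epsilon^2H_M\Big(\frac1\epsilon\int(X-I)\,dt\Big).$$

Combine this with (20), (21) and Jensen's inequality, and average over $\tau$. The lines under consideration contribute to $L_2$ at least

$$(1-o(1))\,\epsilon^3\phi'(m^*)\int_G\int_{-M}^M\int_1^2f(y^\circ)\,H_M\big(W_\epsilon(y^\circ+\tau1,s)-s^+\big)\,d\tau\,ds\,dy^\circ.\tag{22}$$

For small $\epsilon$, the families of lines used for different pairs are disjoint.

*Step 3: a one-dimensional limit.* By (22), $W_\epsilon$ is bounded in $L^1$ on some ball. Its gradient is bounded in $L^1_{\rm loc}$, and its domain is convex. The Poincaré inequality and the Rellich compactness theorem give a subsequence that converges in $L^1_{\rm loc}$. By Step 1, the limit is a function $W(s)$ of $s$ alone, with $0\le W'\le1$.

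Put $g_{ij}=W-s^+$. Pass to the limit in (22), and then let $M\uparrow\infty$ and $G\uparrow F^\circ_{ij}$. Using (17), we get

$$\liminf L_2/\epsilon^3\ge\sum_{i<j}\rho_{ij}\int g_{ij}^2\,ds.\tag{23}$$

Thus $g_{ij}$ is square integrable. It is also Lipschitz, so it vanishes at $\pm\infty$. It follows that

$$W(s)=\int_{-\infty}^sW',\qquad W(s)-s=\int_s^\infty(1-W').\tag{24}$$

*Step 4: the limiting sales.* Along a further subsequence, $a_i(y+\epsilon se_i,\omega)$ converges weak-$*$ in $L^\infty(F_{ij}\times\Re)$ for every pair and every state. Let $\beta(s,\omega)\in[0,1]$ be the average of this limit over $y$, with weight $f(y)/\rho_{ij}$. Since $\tilde{\mathbf E}a_i=\partial_sW_\epsilon$, we have $\mathbf E\beta=W'$. Define

$$D_{ij}(\omega)=\int\big(\beta(s,\omega)-1\{s>0\}\big)\,ds.$$

By (24), the integral converges absolutely and $\mathbf ED_{ij}=0$.

If $i(x)$ denotes the favorite product, then

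$$\hat z(\omega)-Q(\omega)\sigma=\int(X-I)e_{i(x)}f+\sum_j\int a_j(e_j-e_{i(x)})f.$$

The first integral is $o(\epsilon)$, by (18). In the sum, (18) shows that customers with $t\le m(\omega)$ contribute $o(\epsilon)$, and terms with $d_j>M\epsilon$ contribute $O(\epsilon/M^2)$. Customers who are not ordinary contribute $O(\epsilon^2)$ for fixed $M$. Up to a further $O(\epsilon^2)$, what remains is

$$\epsilon\sum_{i<j}(e_i-e_j)\int_{F_{ij}}\int_{-M}^M\big(a_i1\{s<0\}-a_j1\{s>0\}\big)f(y)\,ds\,dy.$$

By (19) and the integrability of $f$ on $F_{ij}$, we may replace $a_j$ by $1-a_i$. Each double integral then tends to $\rho_{ij}\int_{-M}^M(\beta-1\{s>0\})\,ds$. Letting $M\uparrow\infty$ proves the expansion of $\hat z$.

*Step 5: the limiting loss.* Restrict $L_1$ to compact parts of the strips, which are disjoint for small $\epsilon$. Use (19), the weak convergence of $q_i$ to $W'$, and $\psi(\epsilon|s|)\sim\epsilon^2s^2/2$. After enlarging the compact sets, we obtain

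$$\liminf\frac{L_1}{\epsilon^3}\ge\sum_{i<j}\rho_{ij}\int\frac{s^2}2\,|W'-1\{s>0\}|\,ds=\sum_{i<j}\rho_{ij}\int|s|g_{ij}\,ds.\tag{25}$$

The equality follows from (24) and Tonelli's theorem.

By the definition of $D_{ij}$,

$$s+D_{ij}=\int_{-\infty}^s\beta-\int_s^\infty(1-\beta).$$

Both integrals are nonnegative. Taking expectations and using (24) gives

$$\mathbf E(s+D_{ij})^+\le W(s),\qquad\mathbf E(s+D_{ij})^-\le W(s)-s.\tag{26}$$

Since $g_{ij}^2+|s|g_{ij}=W(W-s)$, relations (23), (25), (26) and (16) give $\liminf L/\epsilon^3\ge\mathcal C(D)$. ∎

### 3.5 Asymptotic optimality of the menu

**Theorem 2** *Consider a network with logit customers that satisfies Assumption 1, and a mean-zero shock with finitely many states.*

*(a) The optimal revenue over all mechanisms satisfies*

$$V(\epsilon)=V^F(\epsilon)-\kappa\epsilon^3+o(\epsilon^3).$$

*(b) This revenue is attained, up to $o(\epsilon^3)$, by the finite menus that Proposition 2 builds from $D^*$. The menus do not depend on the state, and each product names at most two specific products. They contain no callable product in any market where $Q_k(\omega)$ is constant.*

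*(c) If $\kappa>0$, then $V(\epsilon)-V^H(\epsilon)=\Theta(\epsilon^2)$. If $\kappa=0$, the difference is $O(\epsilon^4)$.*

**Proof**

With $\xi^k$ as defined after (12), put

$$\bar z^k(\omega)=z^k(\omega)+\epsilon\frac{\Lambda_k}{\Lambda_k(\omega)}\big(\operatorname{div}D^{*k}(\omega)-\xi^k(\omega)\big).$$

The correction changes neither the market totals nor the use of the resources in $B$. Hence $\bar z(\omega)$ is optimal for (9) when $\epsilon$ is small. Moreover,

$$\bar z^k(\omega)=Q_k(\omega)\sigma^k+\epsilon\operatorname{div}D^{*k}(\omega)+O(\epsilon^2).$$

Proposition 2 supplies menus with exactly these sales. By (15), they earn $V^F(\epsilon)-\kappa\epsilon^3+o(\epsilon^3)$.

Conversely, take any sequence $\epsilon\downarrow0$ and feasible mechanisms that earn $V(\epsilon)-o(\epsilon^3)$. Every term on the right of (15) is nonnegative, so each is $O(\epsilon^3)$. Proposition 3 therefore applies in every market and gives arrays $D^k$ along a subsequence.

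Since $\theta_B>0$, the unused capacity in $B$ is $O(\epsilon^3)$ in every state. Substituting the expansions of the sales shows that $D$ is feasible for (12). Along the subsequence,

$$\liminf\frac{V^F(\epsilon)-V(\epsilon)}{\epsilon^3}\ge\sum_k\Lambda_k\mathcal C_k(D^k)\ge\kappa.$$

This proves (a) and (b).

For (c), consider feasible prices in state $\omega$, with sales $\hat z$ and market totals $\hat Q_k$. By (8) and (10), their revenue falls short of the value of (9) by $\theta(\omega)'(\text{unused capacity})$ plus

$$\sum_k\Lambda_k(\omega)\Big[r_k(Q_k)+r_k'(Q_k)(\hat Q_k-Q_k)-r_k(\hat Q_k)+\sum_{j\in N_k}\hat z_j\ln\frac{\hat z_j}{\hat Q_k\sigma_j}\Big].$$

For $\hat z=\bar z(\omega)$, the shortfall is $O(\epsilon^2)$. It is $O(\epsilon^4)$ if $\kappa=0$, because then $D^*=0$.

Suppose the shortfall in state $\omega$ is $o(\epsilon^2)$ along some sequence. Strong concavity of $r_k$ gives $\hat Q_k=Q_k(\omega)+o(\epsilon)$. Pinsker's inequality gives $\hat z^k=\hat Q_k\sigma^k+o(\epsilon)$. The unused capacity in $B$ is $o(\epsilon^2)$, so (11) gives $\Delta(\omega)=0$.

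If $\kappa>0$, some state has $\Delta(\omega)\ne0$, and hence $V^F-V^H=\Theta(\epsilon^2)$. Part (c) now follows from (a) and $V^H\le V\le V^F$. ∎

The next corollary covers mismatches that rerouting alone can correct.

**Corollary 1** *Under the assumptions of Theorem 2, suppose that in every state the vector*

$$\Big(c^1(\omega)-\sum_k\Lambda_k^1(\omega)A^kz^{*k}\Big)_B\tag{27}$$

*lies in the span of the differences $(A_i-A_j)_B$, with $i$ and $j$ in a common market. Then $\Delta$ equals (27), and*

$$V(\epsilon)=V^D-\kappa\epsilon^3+o(\epsilon^3).$$

*This revenue is attained, up to $o(\epsilon^3)$, by the specific products together with at most $|\Omega|-1$ flexible products for each pair. Every buyer is served in every state.*

**Proof**

For small $\epsilon$, the span condition gives a feasible solution of (9) that exhausts $B$ and has totals $Q_k^*$. It is optimal, with multipliers $\theta$. Its value is $\theta'c(\omega)+\sum_k\Lambda_k(\omega)r_k(Q_k^*)$, whose expectation is $V^D$.

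Now apply Theorem 2. For each pair, the menu needs only those events $E$ that are upper level sets of $\tilde D_{ij}$. At most $|\Omega|-1$ of them are nontrivial. ∎

The limiting assignment probabilities are also necessary for optimality.

**Corollary 2** *Under the assumptions of Theorem 2, consider any feasible mechanisms that earn $V(\epsilon)-o(\epsilon^3)$. Let $i<j$ be products in a common market, let $y\in F_{ij}$ as in the proof of Proposition 3, and suppose $s\ne-D^*_{ij}(\omega)$ for all $\omega$. Then*

$$q_i(y+\epsilon se_i)\to\pi\{\omega:\ s+D^*_{ij}(\omega)>0\}.$$

**Proof**

For every convergent subsequence in the proof of Theorem 2, the array $D$ is optimal for (12), so $D=D^*$. The integrated product of the two inequalities in (26) must also hold with equality.

Since $\mathbf ED^*_{ij}=0$, those two inequalities have the same slack, so both are equalities. Thus $W(s)=\mathbf E(s+D^*_{ij})^+$. Convex functions that converge in $L^1_{\rm loc}$ converge locally uniformly, and their subgradients converge wherever the limit is differentiable. This gives the claim along the subsequence, and hence along the whole sequence. ∎

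## 4 Results for two parallel flights

Consider one market of unit size and two flights with mean capacities $c_1$ and $c_2$. Assume that both bid prices are positive. Then $z^*=(c_1,c_2)$ and $\rho:=\rho_{12}=c_1c_2$.

Let the realized capacities be $(c_1+\epsilon Z,\ c_2-\epsilon Z)$, with $\mathbf EZ=0$. Corollary 1 applies, and the only feasible point of (12) is $D_{12}=Z/\rho$. Hindsight pricing sells out both flights, so its loss follows from (8). With $\hat Z$ an independent copy of $Z$,

$$V^D-V(\epsilon)=\frac{\mathbf E|Z-\hat Z|^3}{12\rho^2}\,\epsilon^3+o(\epsilon^3),\qquad V^D-V^H(\epsilon)=\frac{\mathbf EZ^2}2\Big(\frac1{c_1}+\frac1{c_2}\Big)\epsilon^2+O(\epsilon^3).$$

Table 1 gives the leading terms for two shock distributions. Discounts are measured from the probability-weighted average of the two specific fares.

| Equally likely values of $Z$ | Flexible products | Probability of flight 1 | Discount | Optimal loss |
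|---|---|---|---|---|
| $-1,\ 1$ | one | $1/2$ | $\epsilon/(2\rho)$ | $\epsilon^3/(3\rho^2)$ |
| $-1,\ 0,\ 1$ | two | $1/3$ and $2/3$ | $\epsilon/(3\rho)$ each | $5\epsilon^3/(27\rho^2)$ |

Table 1: Asymptotically optimal menus for two parallel flights

The menu in the first row is also feasible in the second case, if the firm splits its flexible customers evenly when $Z=0$. Its loss is $9/5$ times the optimal loss, to leading order. It can therefore pay to sell several flexible products on the same pair of flights, with different assignment probabilities.

For a sense of scale, take the first row with $c_1=c_2=1/4$ and $\epsilon=0.01$, a shock of 4% of each flight's capacity. The leading loss terms are $0.85\times10^{-4}$ for the menu and $4\times10^{-4}$ for hindsight pricing. The two leading terms are equal at $\epsilon=3/64$.

## 5 Conclusion and extensions

For small shocks on a nondegenerate logit network, the design problem (12) settles the choice of flexible products, their discounts and the customers' beliefs at once. Pairs suffice, the discounts are of order $\epsilon$, and the loss relative to full flexibility is $\kappa\epsilon^3$ to leading order. Whenever $\kappa>0$, the resulting menu earns more than prices set with full knowledge of the shock.

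The analysis has several limits. The expansions are local, and we make no claim about large shocks. Optimality over all mechanisms is proved only for the logit model. For other regular densities, Theorem 1 gives a comparison with pricing but no matching upper bound. We also assume a continuum of risk-neutral customers whose valuations carry no information about the state.

The most direct open problem is to find the optimal second-order term when the weights $w_{ij}$ between products are positive. The estimate that makes $W_\epsilon$ independent of $y$ in Proposition 3 is not strong enough at that order. It may then be profitable to offer different amounts of flexibility to different customers along the same margin.
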